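# Convexity and non-convexity of the value function in chance-constrained stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a possibly degenerate diffusion with Lipschitz coefficients, controls adapted to the Brownian motion, and $k$ expectation constraints on the final state. For $k=1$ and Lipschitz final functions, Pfeiffer proved that the value function is convex in the level of the constraint. He left the case of a probability constraint open. We show that convexity can fail in that case, and that its failure is exceptional.

For Borel final functions of polynomial growth, there is a Lebesgue-null set of initial times and states which every controlled trajectory visits at most countably often, almost surely. Outside this set there is no duality gap at strictly feasible levels, and the value function is convex if $k=1$. For bounded final functions, the gaps met along a trajectory are summable with the exponent $1+k/2$, which is optimal. We also determine all the value functions that can arise from one probability constraint and a Lipschitz cost.

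**Keywords** Stochastic optimal control, probability constraints, degenerate diffusions, duality gap, set-valued supermartingales.

**AMS subject classification** 93E20, 90C15, 60G44.

## 1 Introduction

**Setting** Let $n,d,k\in\mathbb N^*$ and $T>0$. Let $U$ be a non-empty Polish space and $W$ a $d$-dimensional Brownian motion. For $t\in[0,T]$, let $(\mathcal F_{t,s})_{s\ge t}$ be the augmented filtration of $(W_s-W_t)_{s\geq t}$, and let $\mathcal U_t$ be the set of $U$-valued processes which are progressively measurable for it. For $x\in\mathbb R^n$ and $u\in\mathcal U_t$, the state $X^{t,x,u}$ solves

$$dX_s=f(X_s,u_s)\,ds+\sigma(X_s,u_s)\,dW_s,\qquad X_t=x. \tag{1.1}$$

Given $\phi:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^k$ and a level $z\in\mathbb R^k$, the value function is

$$V_t(x,z):=\inf\Big\{\mathbb E\big[\phi(X_T^{t,x,u})\big]\ :\ u\in\mathcal U_t,\ \ \mathbb E\big[g(X_T^{t,x,u})\big]\ge z\Big\}. \tag{1.2}$$

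Inequalities between vectors are componentwise, and $\inf\emptyset=+\infty$. A probability constraint corresponds to $g=\mathbf 1_K$. The following assumption is in force throughout.

**Assumption 1.** *The mappings $f,\sigma,\phi,g$ are Borel. There exist $L,p\ge1$ such that for all $x,y\in\mathbb R^n$ and $u\in U$,*

$$|f(x,u)|+|\sigma(x,u)|\le L(1+|x|),\qquad |\phi(x)|+|g(x)|\le L(1+|x|^p),$$

$$|f(x,u)-f(y,u)|+|\sigma(x,u)-\sigma(y,u)|\le L|x-y|.$$

We require no ellipticity, no convexity, and no continuity of $\phi$ or $g$.

**Context** Convexity of $V_t(x,\cdot)$ is what makes Lagrange relaxation exact. It is immediate if the controller can toss a coin at time $t$, but the Brownian filtration contains no such coin. Pfeiffer [14, Theorem 22] proved convexity for $k=1$ and Lipschitz $\phi$ and $g$. His controller waits for a short time and uses the Brownian increment as a coin, and the Lipschitz bound controls the cost of waiting. Whether convexity holds for $g=\mathbf 1_{\{h\ge0\}}$ is asked in [14, Remark 23].

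The same device shows that the Wasserstein closure of the set of reachable laws is convex [15, Lemma 8]. This does not extend to discontinuous $g$, whose expectation is not continuous in the law. Pfeiffer, Tan and Zhou [16, Theorem 3.5] prove duality under a qualification condition, with no regularity of the final functions. They work in a weak formulation, where randomization is allowed and the set of controlled laws is convex from the outset.

Patil, Duarte, Bisetti and Tanaka [13] obtain duality for a different problem, with a constraint on an exit probability. They assume a relation between the noise and the control cost, and continuity of the failure probability in the multiplier. Convexity in the threshold is studied for backward equations in [2]. The recent analysis of expectation constraints in [3] assumes continuous final functions. We know of no earlier result for (1.2) covering both Borel final functions and arbitrary degenerate dynamics.

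The main result is theorem 9. Under assumption 1 alone, it provides a set $\mathcal N\subset[0,T]\times\mathbb R^n$ with the following properties.

- Outside $\mathcal N$, there is no duality gap at strictly feasible levels, and $V_t(x,\cdot)$ is convex if $k=1$.
- The set $\mathcal N$ is Lebesgue-null, and so are all but countably many of its time sections.
- Each controlled trajectory almost surely visits $\mathcal N$ at most countably often.
- For bounded $\phi$ and $g$, the gaps along a trajectory are summable with exponent $1+k/2$. The bound does not depend on the dynamics.

The exponent is optimal (proposition 10). The exceptional set cannot be removed: example 12 answers the question of [14] in the negative, with linear dynamics and a smooth function $h$. Theorem 13 describes every value function produced by one probability constraint and a Lipschitz cost. Theorem 14 gives conditions under which no initial condition has a gap. It contains [14, Theorem 22].

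The proof does not estimate the cost of waiting. We show instead that along any trajectory, the set of attainable expectations is squeezed between the value and the left limit of a càdlàg process of convex sets. Non-convexity can then occur only at the jumps of this process.

Several ingredients are borrowed. Choosing between controls after a short delay is the idea of [14]. Removing randomization by Lyapunov's theorem goes back to [7], and is used for Markov decision processes in [9]. Regularizing a family of conditional values into a supermartingale is classical [8], and càdlàg versions of set-valued submartingales are constructed in [1]. The summability estimate uses Vitale's Brunn–Minkowski inequality for random sets [17].

Section 2 introduces the attainable sets and the gap. Section 3 constructs the process of convex sets. Section 4 proves the main theorem and its optimality, and section 5 treats probability constraints. Two technical lemmas are proved in the appendix.

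## 2 Attainable sets and relaxation

### 2.1 The relaxed problem

Set $m=k+1$ and $G=(g,-\phi):\mathbb R^n\to\mathbb R^m$. The *attainable set* is

$$R_t(x):=\big\{\mathbb E[G(X^{t,x,u}_T)]:u\in\mathcal U_t\big\}.$$

It is bounded, by the usual moment estimates. Writing its points as $(y,w)\in\mathbb R^k\times\mathbb R$, we have $V_t(x,z)=\inf\{-w:(y,w)\in R_t(x),\ y\ge z\}$. Allowing a random choice of the control at time $t$ leads to the relaxed value

$$V^{\rm r}_t(x,z):=\inf\{-w:(y,w)\in\operatorname{conv}R_t(x),\ y\ge z\}.$$

Let $\mathbf 1$ denote a vector of ones. We measure the effect of relaxation by the *gap*

$$\Gamma_t(x):=\inf\big\{\delta>0:\ V_t(x,z-\delta\mathbf 1)\le V_t^{\rm r}(x,z)+\delta\ \text{ for all } z\in\mathbb R^k\big\}. \tag{2.1}$$

**Lemma 2.** *Fix $(t,x)$ and omit it from the notation.*

1. *$V^{\rm r}$ is the convex envelope of $V$.*
2. *$\Gamma$ is the infimum of the $\delta>0$ with the following property: for every $P\in\operatorname{conv}R$, some $P'\in R$ satisfies $P'\ge P-\delta\mathbf 1$.*
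3. *If $\Gamma=0$, then for all $z$ in the interior of the domain of $V^{\rm r}$,*
$$V(z)=V^{\rm r}(z)=\max_{\lambda\in\mathbb R_+^k}\Big\{\lambda\cdot z+\inf_{u\in\mathcal U_t}\mathbb E\big[(\phi-\lambda\cdot g)(X_T^{t,x,u})\big]\Big\}. \tag{2.2}$$
4. *If $k=1$, then $\Gamma=0$ if and only if $V$ is convex on $\mathbb R$.*

The interior in item 3 contains every strictly feasible level, that is, every $z$ such that $\mathbb E[g(X^{t,x,u}_T)]>z$ for some $u$.

*Proof.* (1) The function $V^{\rm r}$ is convex and $V^{\rm r}\le V$. Let $(y,w)=\sum_i\theta_i(y_i,w_i)$ be a convex combination of points of $R$, with $y\ge z$. The points $z_i=y_i-(y-z)$ have barycentre $z$ and satisfy $V(z_i)\le-w_i$. Hence every convex minorant of $V$ is at most $-w$ at $z$.

(2) A number $\delta$ with the stated property is admissible in (2.1). Conversely, let $\delta>\Gamma$ and $P=(y,w)\in\operatorname{conv}R$. For some $\delta'<\delta$ we have $V(y-\delta'\mathbf 1)\le-w+\delta'<-w+\delta$, which provides $P'$.

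(3) The convex function $V^{\rm r}$ is continuous at $z$. Letting $\delta\downarrow0$ in $V(z)\le V^{\rm r}(z+\delta\mathbf 1)+\delta$ gives the first equality. Let $\lambda$ be a subgradient of $V^{\rm r}$ at $z$. It is non-negative because $V^{\rm r}$ is non-decreasing. For $(y,w)\in R$,
$$-w\ge V^{\rm r}(y)\ge V^{\rm r}(z)+\lambda\cdot(y-z).$$
Together with weak duality, this proves the second equality.

(4) If $V$ is convex, then $V=V^{\rm r}$ and $\Gamma=0$. Suppose that $\Gamma=0$, and let $z^+=\sup\{y:(y,w)\in R\}$. The functions $V$ and $V^{\rm r}$ agree below $z^+$ by item 3, and both are infinite above $z^+$. A convex combination of points of $R$ with first coordinate $z^+$ gives positive weight only to points with first coordinate $z^+$. So they also agree at $z^+$. □

### 2.2 Mixing two controls

Controls with a common beginning can be mixed exactly.

**Lemma 3.** *Let $u^1,\dots,u^N\in\mathcal U_t$ coincide almost everywhere on $[t,t+\varepsilon]\times\Omega$, where $0<\varepsilon\le T-t$. Then $R_t(x)$ contains the convex hull of the points $\mathbb E[G(X_T^{t,x,u^i})]$.*

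*Proof.* Write $G^i=G(X_T^{t,x,u^i})$ and let $(\theta_i)$ be convex weights. The vector measure $A\mapsto\mathbb E[\mathbf 1_A(G^1,\dots,G^N)]$ on $\mathcal F_{t,t+\varepsilon}$ is atomless. By Lyapunov's theorem, applied repeatedly, there is a partition $(A_i)$ in $\mathcal F_{t,t+\varepsilon}$ with $\mathbb E[\mathbf 1_{A_i}G^i]=\theta_i\mathbb E[G^i]$ for all $i$.

The process equal to $u^i$ on $A_i$ defines an element of $\mathcal U_t$, because the controls agree before $t+\varepsilon$. Its state equals $X^{t,x,u^i}$ on $A_i$. □

Controls with different beginnings may be impossible to mix, for the following reason.

**Lemma 4.** *Let $t<T$ and let $a$ be a bounded, real, $(\mathcal F_{t,s})$-progressive process. There is a deterministic number $a_0$ such that, almost surely, if $s\mapsto a_s$ is almost everywhere equal to a constant on $[t,T]$, then this constant is $a_0$.*

*Proof.* By Blumenthal's zero-one law, $\limsup_{j\to\infty} j\int_t^{t+1/j}a_s\,ds$ is almost surely equal to a number $a_0$. □

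## 3 Attainable sets along a trajectory

### 3.1 Conditioning

In this section the initial time is $0$. Since (1.1) is autonomous, the general case follows by replacing $T$ with $T-t$.

The initial state is a random variable $\xi$, independent of $W$, with finite moments of all orders. We realize $(\xi,W)$ as the canonical variable on $\mathbb R^n\times\Omega$, where $\Omega$ is the space of continuous paths $\mathbb R_+\to\mathbb R^d$ starting at $0$. Let $(\mathcal G_s)$ be the augmented filtration of $(\xi,W)$. It satisfies the usual conditions, and all its martingales have continuous versions, which we always use.

Let $\mathcal V$ be the set of $U$-valued $(\mathcal G_s)$-progressive processes. For $v\in\mathcal V$, let $X^v$ be the state starting from $\xi$, and set
$$M^v_s:=\mathbb E[G(X_T^v)\mid\mathcal G_s].$$
Every $v$ is almost everywhere equal to a Borel map $v(s,\xi,\omega)$ which depends on $\omega$ only through $\omega_{\cdot\wedge s}$. We call such a map a *representative* of $v$.

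Let $\mathcal A$ be the set $\mathcal U_0$, with controls defined on $\mathbb R_+$ and identified when equal almost everywhere. Put
$$J(s,x,a):=\mathbb E\big[G(X^{0,x,a}_{T-s})\big],\qquad\text{so that}\qquad R_s(x)=J(s,x,\mathcal A).$$
Let $\omega\otimes_s\omega'$ be the path which follows $\omega$ up to time $s$ and then has the increments of $\omega'$. Given a representative of $v$, the *shifted control* $\alpha_s^v(\xi,\omega)\in\mathcal A$ is the class of
$$(r,\omega')\mapsto v(s+r,\xi,\omega\otimes_s\omega').$$

The next lemma collects standard facts. It is proved in the appendix.

**Lemma 5.** *There is a Polish topology on $\mathcal A$ for which the following statements hold.*

1. *$J$ is Borel, and $|J(s,x,a)|\le c(1+|x|^p)$ for a constant $c$.*
2. *For each $v\in\mathcal V$, almost surely, $M_s^v=J(s,X_s^v,\alpha_s^v)$ for all $s\in[0,T]$.*
3. *Let $u\in\mathcal V$, let $\tau\le T$ be a stopping time, and let $\alpha$ be a $\mathcal G_\tau$-measurable variable in $\mathcal A$. There exists $v\in\mathcal V$, equal to $u$ on $[0,\tau]$, such that $M_\tau^v=J(\tau,X_\tau^u,\alpha)$ almost surely.*

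### 3.2 A càdlàg process of convex sets

We write $H(A,\lambda)=\sup_{P\in A}\lambda\cdot P$ for the support function of $A\subset\mathbb R^m$, and $d_H$ for the Hausdorff distance.

We use a theorem of Meyer [6, Chapter VI, Theorem 18]. If right-continuous supermartingales increase and their initial expectations are bounded, then their limit is a supermartingale with almost surely càdlàg paths.

**Proposition 6.** *Let $u\in\mathcal V$ and $X=X^u$. There is an adapted process $(D_s)_{0\le s<T}$ of non-empty compact convex subsets of $\mathbb R^m$ such that $H(D_s,\lambda)$ is a supermartingale for each $\lambda\in\mathbb Q^m$ and, almost surely:*

1. *$s\mapsto D_s$ is càdlàg for $d_H$;*
2. *for all $s\in[0,T)$, the set $R_s(X_s)$ contains a convex set whose closure is $D_s$;*
3. *for all $s\in(0,T)$, $R_s(X_s)\subset D_{s-}$.*

*Proof.* **(a) Construction.** Let $\mathbb T$ be the set of dyadic multiples of $T$ in $(0,T]$. For $r\in\mathbb T$, let $\mathcal V_r$ be the set of controls equal to $u$ almost everywhere on $[0,r]$. For $\lambda\in\mathbb Q^m$, define the continuous martingale
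$$Y_s^{r,\lambda}:=\mathbb E\Big[\operatorname*{ess\,sup}_{v\in\mathcal V_r}\lambda\cdot M_r^v\ \Big|\ \mathcal G_s\Big],\qquad s\in[0,r].$$
By lemma 5, $|M_r^v|\le c(1+|X_r|^p)$ for $v\in\mathcal V_r$. The essential supremum is therefore square integrable.

The family $(\lambda\cdot M_r^v)_{v\in\mathcal V_r}$ is directed upwards, since two controls of $\mathcal V_r$ can be pasted along an event of $\mathcal G_r$. Choose $v^j\in\mathcal V_r$ such that $\lambda\cdot M_r^{v^j}$ increases to $Y_r^{r,\lambda}$. By monotonicity and Doob's inequality, almost surely,
$$\lambda\cdot M^{v^j}\uparrow Y^{r,\lambda}\quad\text{uniformly on }[0,r]. \tag{3.1}$$
For each $v\in\mathcal V_r$ and each $r'\ge r$ in $\mathbb T$, we also have, almost surely,
$$\lambda\cdot M^v\le Y^{r,\lambda}\quad\text{and}\quad Y^{r',\lambda}\le Y^{r,\lambda}\qquad\text{on }[0,r]. \tag{3.2}$$
The second inequality follows from the first, from (3.1) and from $\mathcal V_{r'}\subset\mathcal V_r$.

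Let $\mathcal D_r$ be the countable set of all the controls $v^j$ chosen for this $r$, as $\lambda$ ranges over $\mathbb Q^m$. Fix a representative of $u$, and give each $v\in\mathcal D_r$ a representative identical to it on $[0,r]$. Define
$$C_s:=\operatorname{conv}\{M_s^v:\ r\in\mathbb T,\ r>s,\ v\in\mathcal D_r\},\qquad D_s:=\overline{C_s}.$$
Only countably many controls are involved. So, outside one null set, (3.1) and (3.2) give, for all $s<T$ and all $\lambda\in\mathbb Q^m$,
$$H^\lambda_s:=H(D_s,\lambda)=\sup_{r\in\mathbb T,\ r>s}Y_s^{r,\lambda}. \tag{3.3}$$

**(b) Proof of item 2.** Outside a null set, $M_s^v=J(s,X_s,\alpha_s^v)$ for all $r\in\mathbb T$, $v\in\mathcal D_r$ and $s<r$. Fix a sample point outside this set, and fix $s$.

Consider finitely many controls $v_i\in\mathcal D_{r_i}$ with $r_i>s$. The shifted controls $\alpha_s^{v_i}$ all equal $\alpha^u_s$ on $[0,\min_i r_i-s]$, an interval of positive length. Lemma 3, applied at the initial condition $(s,X_s)$, shows that $C_s\subset R_s(X_s)$. In particular, the sets $D_s$ are compact and uniformly bounded along the path.

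**(c) Regularity.** Let $r_i(s)$ be the smallest multiple of $2^{-i}T$ strictly larger than $s$. Set $H_s^{\lambda,i}=Y_s^{r_i(s),\lambda}$ for $s<T$, and $H_s^{\lambda,i}=Y^{T,\lambda}_T$ for $s\ge T$.

This process is right-continuous. It is a martingale between grid points, and by (3.2) its jumps at grid points are non-positive. It is therefore a supermartingale. By (3.2) and (3.3), it increases to $H^\lambda$ on $[0,T)$ as $i\to\infty$, and its initial expectations are bounded. By Meyer's theorem, $H^\lambda$ is a càdlàg supermartingale.

For uniformly bounded compact convex sets, convergence of the support functions on $\mathbb Q^m$ implies convergence for $d_H$. This proves item 1, and shows that $H(D_{s-},\lambda)=H^\lambda_{s-}$.

**(d) Proof of item 3.** Fix $\lambda\in\mathbb Q^m$. Set $Z_s=(s,X_s,H_{s-}^\lambda)$ and
$$\mathcal E:=\{(s,x,y)\in(0,T)\times\mathbb R^n\times\mathbb R:\ \lambda\cdot J(s,x,a)>y\ \text{ for some }a\in\mathcal A\}.$$
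It suffices to prove that $Z$ almost surely never enters $\mathcal E$.

The set $\mathcal E$ is analytic. By the Jankov–von Neumann theorem [10, Theorem 18.1], there is a universally measurable map $\hat a:\mathcal E\to\mathcal A$ such that $\lambda\cdot J(s,x,\hat a(s,x,y))>y$.

The event that $Z$ enters $\mathcal E$ is the projection of the measurable set of triples (sample point, $s$, $a$) such that $\lambda\cdot J(s,X_s,a)>H^\lambda_{s-}$. Since the probability space is complete, this event is measurable. On it there is a random time $S$ with $Z_S\in\mathcal E$, by measurable selection.

Suppose that this event has positive probability. Using the law of $Z_S$ on it, we find a Borel set $\mathcal E_0\subset\mathcal E$ on which $\hat a$ is Borel, and which $Z$ enters with positive probability. The random set $\{Z\in\mathcal E_0\}$ is optional. The optional section theorem [6, Chapter IV] gives a stopping time $\tau\le T$ such that
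$$\mathbb P[\tau<T]>0,\qquad\text{and}\qquad \tau>0,\ \ Z_\tau\in\mathcal E_0\ \text{ on }\{\tau<T\}.$$
Apply lemma 5(3) with $\alpha=\hat a(Z_\tau)$ on $\{\tau<T\}$, and $\alpha$ constant elsewhere. We obtain a control $v$, equal to $u$ on $[0,\tau]$, such that
$$\lambda\cdot M_\tau^v>H_{\tau-}^\lambda\quad\text{almost surely on }\{\tau<T\}. \tag{3.4}$$

Now fix $s<T$. For $r\in\mathbb T$ with $r>s$, let $v^r$ equal $v$ on $\{\tau>r\}$ and $u$ on $\{\tau\le r\}$. Then $v^r\in\mathcal V_r$, so that $\lambda\cdot M_s^{v^r}\le H_s^\lambda$ by (3.2) and (3.3). The final state $X_T^{v^r}$ equals $X_T^v$ on $\{\tau>r\}$ and $X_T$ elsewhere. Hence, as $r\downarrow s$,
$$\mathbf 1_{\{\tau>s\}}G(X_T^{v^r})\to\mathbf 1_{\{\tau>s\}}G(X_T^v)\quad\text{in }L^1.$$
It follows that $\lambda\cdot M_s^v\le H_s^\lambda$ almost surely on $\{\tau>s\}$.

This holds simultaneously for all rational $s$. Let $s\uparrow\tau$. Since $M^v$ is continuous, we obtain $\lambda\cdot M^v_\tau\le H^\lambda_{\tau-}$ on $\{\tau<T\}$, which contradicts (3.4). □

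## 4 Convexity of the value function

### 4.1 The main theorem

Two more tools are needed. The first passes from trajectories to Lebesgue measure. Its proof is in the appendix.

**Lemma 7.** *Let $\xi$ be a standard Gaussian vector and let $u\equiv u^0$ be constant. For every $s\in[0,T]$, each Borel set $A$ with $\mathbb P[X_s^u\in A]=0$ is Lebesgue-null.*

The second measures the jumps of $D$. Let $B$ be the closed unit ball of $\mathbb R^m$, and let $\mathcal K$ be the compact metric space of its non-empty compact convex subsets. Set
$$\Psi(A):=\operatorname{vol}(A+B)^{1/m},\qquad A\in\mathcal K.$$
This function is continuous and non-decreasing. Its values lie in $[b,2b]$, where $b=\operatorname{vol}(B)^{1/m}$. The first part of the next lemma is a case of Vitale's inequality [17].

**Lemma 8.**

1. *Let $Q$ be a probability measure on $\mathcal K$, and let $\bar A\in\mathcal K$ have support function $\int H(A,\cdot)\,Q(dA)$. Then $\int\Psi\,dQ\le\Psi(\bar A)$.*
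2. *There is $c>0$, depending only on $m$, such that for all $A\subset A'$ in $\mathcal K$,*
$$\Psi(A')-\Psi(A)\ge c\,d_H(A,A')^{(m+1)/2}.$$

*Proof.* (1) For finitely supported $Q$, this is the Brunn–Minkowski inequality for the sets $A+B$. Both sides are weakly continuous in $Q$, so the general case follows by approximation.

(2) Let $\delta=d_H(A,A')\le2$. There exist a unit vector $\lambda$ and a point $P\in A'$ such that $\lambda\cdot P=H(A,\lambda)+\delta$. The cap $\{P+e:e\in B,\ \lambda\cdot e>1-\delta\}$ lies in $A'+B$ and misses $A+B$.

For $\delta\le1$, this cap contains, up to its boundary, a cone of height $\delta$ and base radius $\sqrt\delta$. For $\delta\ge1$, it contains an open half-ball. Its volume is thus at least $c'\delta^{(m+1)/2}$, with $c'>0$ depending only on $m$. We conclude from $\Psi(A')^m-\Psi(A)^m\le m(2b)^{m-1}(\Psi(A')-\Psi(A))$. □

**Theorem 9.** *Under assumption 1, let $\mathcal N$ be the set of $(t,x)\in[0,T]\times\mathbb R^n$ such that $R_t(x)$ has no dense convex subset.*

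1. *If $(t,x)\notin\mathcal N$, then $\Gamma_t(x)=0$ and $R_t(x)$ contains the relative interior of its convex hull. In particular, (2.2) holds at every strictly feasible level, and $V_t(x,\cdot)$ is convex on $\mathbb R$ if $k=1$.*
2. *For all $t$, $x$ and $u\in\mathcal U_t$, the set $\{s\in[t,T]:(s,X_s^{t,x,u})\in\mathcal N\}$ is almost surely at most countable.*
3. *The set $\mathcal N$ is Lebesgue-null in $\mathbb R^{1+n}$. For all but countably many $t$, its section $\{x:(t,x)\in\mathcal N\}$ is Lebesgue-null in $\mathbb R^n$.*
4. *Suppose that $G$ is bounded. For all $t$, $x$ and $u\in\mathcal U_t$, there is a random variable $\Theta$ such that*
$$\sum_{s\in[t,T]}\Gamma_s(X_s^{t,x,u})^{1+k/2}\le\Theta\quad\text{almost surely},\qquad\mathbb E[\Theta]\le c_k\big(\sup|G|\big)^{1+k/2}. \tag{4.1}$$
*The constant $c_k$ depends only on $k$.*

*Proof.* (1) Let $C$ be convex, with $C\subset R_t(x)\subset\overline C$. Then $C\subset\operatorname{conv}R_t(x)\subset\overline C$. Lemma 2(2) gives $\Gamma_t(x)=0$. The convex sets $C$ and $\operatorname{conv}R_t(x)$ have the same closure, hence the same relative interior. The other claims follow from lemma 2.

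(2) We may take $t=0$. Apply proposition 6 with $\xi=x$. Almost surely, for all $s\in(0,T)$,
$$D_s=D_{s-}\quad\Longrightarrow\quad(s,X_s)\notin\mathcal N. \tag{4.2}$$
A càdlàg path in a metric space has at most countably many jumps.

(3) Apply proposition 6 with $\xi$ standard Gaussian and $u\equiv u^0$. Choose a Borel set $\Omega_0\subset\mathbb R^n\times\Omega$ of full measure on which the conclusions of that proposition hold, and on which $X$ and $D$ are Borel functions of time and the sample point. Define
$$A:=\{(s,X_s(\bar\omega)):\ s\in(0,T),\ \bar\omega\in\Omega_0,\ D_s(\bar\omega)=D_{s-}(\bar\omega)\}.$$
This set is analytic, hence universally measurable. By (4.2), it is disjoint from $\mathcal N$.

A càdlàg process has at most countably many fixed times of discontinuity. For every other $s\in(0,T)$, the section of $A$ at $s$ has full measure for the law of $X_s$. By lemma 7, its complement is Lebesgue-null. This proves the claim on sections. By Fubini's theorem, the complement of $A$ in $[0,T]\times\mathbb R^n$ is Lebesgue-null, and it contains $\mathcal N$.

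(4) By scaling, assume that $|G|\le1$. Take $t=0$ and $\xi=x$, so that $D_s\in\mathcal K$. Proposition 6 gives, almost surely and for all $s\in(0,T)$,
$$D_s\subset\overline{\operatorname{conv}}\,R_s(X_s)\subset D_{s-}.$$
Since $R_s(X_s)$ contains a dense subset of $D_s$, lemma 2(2) yields
$$\Gamma_s(X_s)\le d_H(D_s,D_{s-}). \tag{4.3}$$

We claim that $\Psi(D_s)$ is a supermartingale. For $s<s'<T$, let $Q$ be a regular conditional law of $D_{s'}$ given $\mathcal G_s$, and let $\bar A$ be its mean, as in lemma 8. Almost surely, $H(\bar A,\lambda)\le H(D_s,\lambda)$ for all rational $\lambda$. Hence $\bar A\subset D_s$, and
$$\mathbb E[\Psi(D_{s'})\mid\mathcal G_s]\le\Psi(\bar A)\le\Psi(D_s).$$

This supermartingale is càdlàg, with values in $[b,2b]$. The martingale in its Doob–Meyer decomposition is continuous, so all its jumps come from the increasing process. Therefore
$$\mathbb E\sum_{0<s<T}\big(\Psi(D_{s-})-\Psi(D_s)\big)\le b.$$
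Combine this with lemma 8(2) and (4.3), noting that $(m+1)/2=1+k/2$. For the two remaining times, $\Gamma_0(x)\le2$ and $\Gamma_T=0$. We can thus take
$$\Theta=2^{1+k/2}+c^{-1}\sum_{0<s<T}\big(\Psi(D_{s-})-\Psi(D_s)\big).\qquad\square$$

### 4.2 Optimality

In this subsection, $n=1$, $U=[-1,1]$, $T=1$ and $dX_s=u_s\,ds$. By lemma 4, for $t<T$ no control reaches both extreme points $x\pm(T-t)$ with positive probability.

**Proposition 10.** *For each $k$, there is a bounded Borel function $G$ such that the trajectory $X\equiv0$ satisfies $\sum_{s\in[0,1]}\Gamma_s(X_s)^q=+\infty$ for all $0<q<1+k/2$. In particular, this trajectory visits $\mathcal N$ infinitely often.*

*Proof.* For $\ell\ge1$, set
$$\eta_\ell=\frac1{\sqrt\ell\,\ln(\ell+2)},\qquad b_\ell=3\sum_{i=1}^\ell\eta_i^2,\qquad\Lambda_\ell=[1,2]^k\cap(\mathbf 1+3\eta_\ell\mathbb Z^k),$$
and let $b_0=0$. Then $\eta_\ell<1$, the sequence $(b_\ell)$ is bounded, and $\Lambda_\ell$ has at least $(3\eta_\ell)^{-k}$ points.

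Enumerate the pairs $(\ell,c)$ with $c\in\Lambda_\ell$ as $(\ell_j,c^j)_{j\ge1}$, with $\ell_j$ non-decreasing. Put $\tau_j=1-2^{-j}$. Let $e_1$ be the first basis vector of $\mathbb R^k$, and define
$$G(\pm\tau_j)=(y,\ b_{\ell_j}-|y|^2),\qquad\text{where } y=c^j\pm\eta_{\ell_j}e_1.$$
Set $G=0$ at all other points.

Fix $j$, write $\ell,c,\eta$ for $\ell_j,c^j,\eta_{\ell_j}$, and start from $(1-\tau_j,0)$. Consider the affine functions
$$A^\pm(y,w)=w-b_\ell+2c\cdot y-|c|^2\mp\eta(y_1-c_1).$$
Their linear parts have non-negative coefficients, with sum at most $4k+2$. Moreover,
$$A^\pm(y,b_{\ell'}-|y|^2)=b_{\ell'}-b_\ell-|y-c|^2\mp\eta(y_1-c_1).$$

Every value of $G$ on $(-\tau_j,\tau_j)$ has the form $(y,b_{\ell'}-|y|^2)$. Either $0\le\ell'<\ell$, or $\ell'=\ell$ and $|y-c|\ge2\eta$. In both cases $A^\pm\le-2\eta^2$ at this value. At the endpoints,
$$A^\pm(G(\pm\tau_j))=-2\eta^2,\qquad A^\pm(G(\mp\tau_j))=0.$$
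Each control almost surely avoids one of the two endpoints. So every attainable point $P'$ satisfies $\min(A^+(P'),A^-(P'))\le-2\eta^2$.

The midpoint $P$ of $G(\tau_j)$ and $G(-\tau_j)$ is in the convex hull of the attainable set, and $A^\pm(P)=-\eta^2$. Thus $P'\ge P-\delta\mathbf 1$ forces $\delta\ge\eta^2/(4k+2)$. By lemma 2(2),
$$\Gamma_{1-\tau_j}(0)\ge\eta_{\ell_j}^2/(4k+2).$$
The sum in the statement is therefore at least a positive multiple of $\sum_\ell\eta_\ell^{2q-k}$. This series diverges when $2q-k<2$. □

**Remark 11.** The restrictions to interiors in theorem 9(1) are necessary, even for polynomial data. Take $G(x)=(x,x^2)$ and any $(t,x)$ with $t<T$. The midpoint of the vectors attained by $u\equiv1$ and $u\equiv-1$ requires
$$\mathbb E[X_T]=x,\qquad\mathbb E[(X_T-x)^2]=(T-t)^2.$$
Both extreme points would then be reached with probability $1/2$. So $R_t(x)$ is not convex for any $x$ and any $t<T$. For the same reason, with $\phi=0$ and the three constraints $g(x)=(x,-x,x^2)$, the function $V_t(x,\cdot)$ fails to be convex on the whole of $\mathbb R^3$ for every $x$ and every $t<T$.

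## 5 Probability constraints

### 5.1 A counterexample

**Example 12.** Let $n=2$, $d=1$, $T=1$, $U=[-1,1]$, and
$$dX^1_s=u_s\,ds,\qquad dX_s^2=dW_s,\qquad X_0=0,\qquad\phi(x)=x_1.$$
Let $\eta\ge0$ be a smooth function on $\mathbb R$ whose zero set is $[0,\infty)$. Set
$$h(x)=(x_1-1)(x_1+1+\eta(x_2)),\qquad g=\mathbf 1_{\{h\ge0\}}.$$
The gradient of $h$ does not vanish on $\{h=0\}$. We claim that
$$V_0(0,z)=\begin{cases}-1&\text{if }z\le1/2,\\2z-1&\text{if }1/2<z\le1.\end{cases}$$

Since $|X^1_1|\le1$, the event $h(X_1)\ge0$ occurs exactly when $X_1^1=1$, or when $X_1^1=-1$ and $W_1\ge0$. The control $u\equiv-1$ has the smallest possible cost and succeeds with probability $1/2$. This gives the first line.

Let $z>1/2$. A feasible control must satisfy $\mathbb P[X_1^1=1]>0$. By lemma 4, it then satisfies $\mathbb P[X_1^1=-1]=0$. Hence $\mathbb P[X_1^1=1]\ge z$, and the cost is at least $2z-1$.

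Conversely, use $u=1$ on $[0,\varepsilon]$. Keep this value on an event of $\mathcal F_{0,\varepsilon}$ of probability $z$, and switch to $-1$ otherwise. This control is feasible, and its cost tends to $2z-1$ as $\varepsilon\downarrow0$.

The value function is therefore not convex. At the strictly feasible level $z=3/4$, the primal value is $1/2$ and the dual value is $0$.

### 5.2 All the possible value functions

A weak form of convexity survives at every initial condition, and it is the only restriction on the shape of the value function.

**Theorem 13.** *For $v:[0,1]\to\mathbb R\cup\{+\infty\}$, the following statements are equivalent.*

1. *There exist a problem satisfying assumption 1, with $k=1$, $\phi$ Lipschitz and $g=\mathbf 1_K$ for a Borel set $K$, and an initial condition $(t,x)$, such that $V_t(x,\cdot)=v$ on $[0,1]$.*
2. *The value $v(0)$ is finite, $v$ is bounded on its domain, and*
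$$\rho(z):=\frac{v(z)-v(0)}z$$
*is non-negative and non-decreasing on $(0,1]$.*

*All these functions arise from a single system with smooth bounded coefficients, with $\phi$ affine. The set $K$ can be taken closed if $v$ is lower semi-continuous.*

*Proof.* **(a) Necessity.** The case $t=T$ is trivial, so let $t<T$. The function $v$ is non-decreasing, $v(0)$ is the unconstrained value, and $R_t(x)$ is bounded. Only the monotonicity of $\rho$ remains to be proved.

Let $u$ be feasible for a level $z>0$, let $u'$ be any control, and let $\theta\in(0,1)$. Let $u^\varepsilon$ equal $u$ on $[t,t+\varepsilon]$ and $u'$ afterwards. By lemma 3 and $g\ge0$,
$$v(\theta z)\le\theta\,\mathbb E[\phi(X_T^{t,x,u})]+(1-\theta)\,\mathbb E[\phi(X_T^{t,x,u^\varepsilon})].$$
As $\varepsilon\downarrow0$, $X_T^{t,x,u^\varepsilon}\to X_T^{t,x,u'}$ in $L^2$. Pass to the limit and minimize over $u$ and $u'$. This gives $v(\theta z)\le\theta v(z)+(1-\theta)v(0)$, that is, $\rho(\theta z)\le\rho(z)$.

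**(b) Sufficiency.** Let $I=\{z\in(0,1]:v(z)<\infty\}$. Since $\rho$ is non-decreasing and $v$ is bounded on $I$, we can choose $\kappa>0$ with $\rho\le\kappa$ on $I$.

Let $\chi$ be smooth, supported in $[0,1/2]$, with $\int\chi^2=1$. Take $T=1$, $U=[0,1]^2$, the initial condition $(0,0)$, and the five-dimensional system
$$dX^1=ds,\quad dX^2=\chi(X^1)\,dW,\quad dX^3=u^1\,ds,\quad dX^4=(u^1)^2\,ds,\quad dX^5=u^2\,ds.$$
Let $F$ be the standard normal distribution function. The variable $F(X^2_1)$ is uniform on $(0,1)$ and is known at time $1/2$. Define
$$\phi(x)=v(0)+2\kappa x_5,\qquad K=\{x:\ F(x_2)\le x_3\le1,\ \ x_4=x_3^2,\ \ \rho(x_3)\le2\kappa x_5\}.$$
The set $K$ is Borel. It is closed when $v$ is lower semi-continuous, because $F>0$. The unconstrained value is $v(0)$.

Let $u$ be feasible for a level $z>0$, and let $A=\{X_1\in K\}$. On $A$, equality holds in the Cauchy–Schwarz inequality $(X_1^3)^2\le X_1^4$. So $u^1$ is constant in time on $A$. By lemma 4, $X_1^3$ equals a deterministic number $a_0$ almost surely on $A$. Consequently $a_0\in I$ and
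$$z\le\mathbb P[A]\le\mathbb P[F(X^2_1)\le a_0]=a_0.$$
The cost is at least $v(0)+\rho(a_0)\mathbb P[A]\ge v(0)+z\rho(z)=v(z)$. Thus $V_0(0,z)\ge v(z)$, including when $v(z)=+\infty$.

Conversely, let $z\in I$. Take $u^1\equiv z$ and
$$u_s^2=\frac{\rho(z)}\kappa\,\mathbf 1_{\{s>1/2\}}\mathbf 1_{\{F(X^2_{1/2})\le z\}}.$$
This control succeeds with probability $z$, and its cost is $v(z)$. □

### 5.3 Convexity at every initial condition

In example 12, the target is closed and the noise is tangent to the reachable part of its boundary. For an open target, or for noise transversal to the boundary, there is no gap.

**Theorem 14.** *Under assumption 1, suppose that $\phi$ is upper semi-continuous. Suppose that each component $g_i$ of $g$ satisfies one of the following conditions.*

1. *$g_i$ is lower semi-continuous.*
2. *$g_i=\mathbf 1_{\{h\ge0\}}$ for some $h\in C^2(\mathbb R^n)$ such that $\inf_{u\in U}|\sigma(x,u)^\top\nabla h(x)|>0$ whenever $h(x)=0$.*

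*Then $\Gamma_t(x)=0$ for all $(t,x)$. If $k=1$, the function $V_t(x,\cdot)$ is convex for all $(t,x)$.*

*Proof.* Let $t<T$, since the case $t=T$ is trivial.

**(a) The boundary is not charged.** Let $h$ be as in condition 2, let $u\in\mathcal U_t$, and set $Z_s=h(X_s^{t,x,u})$. We show that $\mathbb P[Z_T=0]=0$.

By Itô's formula, $dZ=\beta\,ds+\gamma\cdot dW$, with $\beta$ and $\gamma$ bounded along each path. The infimum in condition 2 is continuous in $x$. So, on $\{Z_T=0\}$, there are a rational $r\in(t,T)$ and an integer $N$ such that
$$|\beta|\le N,\qquad1/N\le|\gamma|\le N\qquad\text{on }[r,T].$$
Fix $r$ and $N$, and modify $\beta$ and $\gamma$ on $[r,T]$ wherever these bounds fail. By locality of the stochastic integral, $Z$ is unchanged on the event where they hold throughout $[r,T]$. It is therefore enough to treat the case where they always hold.

For $\varepsilon=T-s$ small, Itô's isometry and the Burkholder–Davis–Gundy inequality give constants $c,c'>0$, depending on $N$, such that
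$$\mathbb E[Z_T^2\mid\mathcal F_{t,s}]\ge\tfrac12Z_s^2+\frac{\varepsilon}{2N^2}-N^2\varepsilon^2\ge c(Z_s^2+\varepsilon),$$
$$\mathbb E[Z_T^4\mid\mathcal F_{t,s}]\le c'(Z_s^2+\varepsilon)^2.$$
By the Cauchy–Schwarz inequality, $\mathbb P[Z_T\ne0\mid\mathcal F_{t,s}]\ge c^2/c'$. As $s\uparrow T$, the left-hand side tends almost surely to $\mathbf 1_{\{Z_T\ne0\}}$. Hence $Z_T\neq0$ almost surely.

**(b) Conclusion.** Fix $u^0\in U$. For $u\in\mathcal U_t$, let $u^\varepsilon$ equal $u^0$ on $[t,t+\varepsilon]$ and $u$ afterwards. Then $X_T^{t,x,u^\varepsilon}\to X_T^{t,x,u}$ in $L^2$, with bounded moments of all orders.

By (a), every component of $G$ is almost surely lower semi-continuous at $X_T^{t,x,u}$. Uniform integrability and Fatou's lemma give, componentwise,
$$\liminf_{\varepsilon\downarrow0}\mathbb E[G(X_T^{t,x,u^\varepsilon})]\ge\mathbb E[G(X_T^{t,x,u})].$$
For fixed $\varepsilon$, any finitely many controls of the form $u^\varepsilon$ can be mixed by lemma 3. The property in lemma 2(2) therefore holds for every $\delta>0$. □

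Theorem 14 covers the continuous-time example of [14, Section 6], once its running cost is written as a state variable.

**Conclusion** Under assumption 1, a probability constraint can destroy convexity, but only on a Lebesgue-null set of initial conditions which each trajectory visits at most countably often. We have not decided whether the exceptional times allowed in theorem 9(3) really occur, that is, whether a time section of $\mathcal N$ can have positive Lebesgue measure. Our results compare Brownian-adapted controls with their mixtures. They make no claim about measure-valued controls or about the existence of optimal controls.

## A Appendix: generalities on controlled diffusions

### A.1 Proof of lemma 5

The map $u\mapsto(f(\cdot,u),\sigma(\cdot,u))$ is Borel from $U$ into a Polish space of continuous functions, with locally uniform convergence. By [10, Theorem 13.11], it becomes continuous for a finer Polish topology on $U$ with the same Borel sets. Let $d_U\le1$ be a complete metric for this topology. The distance
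$$(a,a')\mapsto\mathbb E\int_0^\infty e^{-r}d_U(a_r,a'_r)\,dr$$
makes $\mathcal A$ a Polish space.

(1) By Gronwall's lemma and dominated convergence, $(x,a)\mapsto X^{0,x,a}$ is continuous for the norm $\mathbb E[\sup_{s\le T}|\cdot|^2]^{1/2}$. The law of $X_{T-s}^{0,x,a}$ is thus weakly continuous in $(s,x,a)$. A monotone class argument and truncation show that $J$ is Borel. The bound on $J$ is the usual moment estimate.

For items 2 and 3 we use the pseudo-Markov property, for which see [5]. Let $\tau\le T$ be a stopping time, and set $W'=W_{\tau+\cdot}-W_\tau$. Suppose that $v_{\tau+r}=\mathsf b(\zeta,r,W')$ almost everywhere. Here $\zeta$ is a $\mathcal G_\tau$-measurable variable in a Polish space, and $\mathsf b$ is Borel and non-anticipative in its path argument. Then
$$M_\tau^v=J\big(\tau,X_\tau^v,\mathsf b(\zeta,\cdot,\cdot)\big)\quad\text{almost surely}. \tag{A.1}$$
Indeed, $W'$ is a Brownian motion independent of $\mathcal G_\tau$, and $X^v_{\tau+\cdot}$ solves (1.1) driven by $W'$. After conditioning on $(\tau,X^v_\tau,\zeta)$, strong uniqueness identifies its law.

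(2) By Fubini's theorem, $\alpha_s^v$ is a Borel function of $(s,\xi,W_{\cdot\wedge s})$. The process $J(s,X_s^v,\alpha_s^v)$ is therefore optional. By (A.1) with $\zeta=(\tau,\xi,W_{\cdot\wedge\tau})$, it agrees with $M^v$ at every stopping time $\tau\le T$. The optional section theorem shows that the two processes are indistinguishable.

(3) Choose a dense sequence $(a^i)$ in $\mathcal A$, with fixed representatives. Let $i_j(a)$ be the first index such that $a^{i_j(a)}$ is within $2^{-j}$ of $a$. Define
$$\mathsf b(a,r,\omega)=\lim_{j\to\infty}a^{i_j(a)}(r,\omega)$$
where the limit exists, and give $\mathsf b$ a fixed value elsewhere. This map is Borel and non-anticipative. Since the distances are summable, $\mathsf b(a,\cdot,\cdot)$ represents $a$ for every $a\in\mathcal A$.

Set $v_s=u_s$ for $s\le\tau$, and $v_s=\mathsf b(\alpha,s-\tau,W')$ for $s>\tau$. This process is progressive, and (A.1) applies with $\zeta=\alpha$. □

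### A.2 Proof of lemma 7

Let $\Phi(x)=X_s^{0,x,u^0}$. The coefficients are globally Lipschitz, so $\Phi$ has a version which is almost surely a homeomorphism of $\mathbb R^n$ onto itself [11, Chapter II].

We recall why $\Phi$ has Sobolev regularity, a fact due to Bouleau and Hirsch [4]. Fix $q>\max(n,2)$. We have $\mathbb E|\Phi(x)-\Phi(y)|^q\le c|x-y|^q$. By Fatou's lemma, for each ball $B'$, almost surely,
$$\liminf_{j\to\infty}\sum_{i=1}^n\int_{B'}j^q\,|\Phi(x+e_i/j)-\Phi(x)|^q\,dx<\infty.$$
Hence $\Phi\in W^{1,q}_{\rm loc}$ almost surely. A continuous map of $\mathbb R^n$ into itself in $W^{1,q}_{\rm loc}$, with $q>n$, sends Lebesgue-null sets to Lebesgue-null sets [12].

Suppose now that $\mathbb P[\Phi(\xi)\in A]=0$. The variable $\xi$ is independent of $\Phi$ and has a positive density. By Fubini's theorem, $\Phi^{-1}(A)$ is almost surely Lebesgue-null. Therefore $A=\Phi(\Phi^{-1}(A))$ is Lebesgue-null. □
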